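# Almost everywhere asymptotics of orthogonal polynomials: the exact logarithmic conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $(\varphi_n)$ be the orthonormal polynomials of a probability measure $w\,dm+d\mu_s$ with infinite support on the unit circle, and let $(\alpha_n)$ be their recurrence coefficients. We prove that Szegő's asymptotic formula holds almost everywhere on the circle if $\sum|\alpha_n|^2\log n<\infty$. The condition is exact: for a nonincreasing sequence $(a_n)$, the formula holds a.e. for all Szegő measures with $|\alpha_n|\le a_n$ if and only if $\sum a_n^2\log n<\infty$. For absolutely continuous measures with positive continuous weight, a modulus of continuity $O(\log^{-\beta}(1/t))$ guarantees the formula a.e. if and only if $\beta>1/2$. These results carry over to $[-1,1]$.

For an arbitrary measure on the circle we also prove that $\sum c_n\varphi_n$ is Cesàro summable a.e. on $\{w>0\}$ if $\sum|c_n|^2\log\log n<\infty$. The factor $\log\log n$ cannot be replaced by one of smaller order, even in the Szegő class. This answers a question of Bessonov in the negative.

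## 0. INTRODUCTION AND SUMMARY

### 0.1. Introduction

Viollaz (1989) compared density estimators built from Jacobi polynomials with kernel estimators. Two tools drive that comparison. One is the Christoffel–Darboux formula. The other is Darboux's formula, [3.12] in that paper, by which a Jacobi polynomial is asymptotically a cosine. The second tool gives the variance of the estimator and controls its bias when Cesàro weights are not used.

We ask how far the cosine formula survives for a general weight. On the circle it reads

$$\varphi_n^*(z)\to 1/D(z),\qquad |z|=1, \qquad [0.1]$$

where $D$ is the Szegő function. The notation is explained in Paragraph 0.2, and the passage to an interval in Section 4.

The convergence in [0.1] is uniform if the weight is positive and has modulus of continuity $O(\log^{-\beta}(1/t))$ with $\beta>1$. This is the theorem of Bernstein and Szegő (see Szegő (1939), Chapter XII). For a general Szegő measure, that is, when $\sum|\alpha_n|^2<\infty$, convergence holds in the mean. Denisov (2026) showed that almost everywhere convergence can fail, even for a positive continuous weight.

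The best sufficient conditions on $(\alpha_n)$ known to us are those collected by Bessonov and Nicolau (2026), Section 1.4. They come from the theorems of Menshov and Rademacher on arbitrary orthogonal series:

- $\sum|\alpha_n|^2\log^2n<\infty$ for convergence;
- a similar condition with $\log^2(1/|\alpha_n|)$ and a further iterated logarithm, which covers $\ell^p$ for $p<2$;
- $\sum|\alpha_n|^2(\log\log n)^2<\infty$ for Cesàro convergence.

Bessonov (2021), Problem 2, asked whether every series $\sum c_n\varphi_n$ with $c\in\ell^2$ is Cesàro summable a.e. when the measure is in the Szegő class. Bessonov and Nicolau conjectured that their averaged asymptotic formula for $|\varphi_n^*D|^2$ fails for $(\varphi_n^*D)^2$.

We show that the exponents of the logarithms above, including Bernstein's, can be halved and cannot be reduced further.

In Section 1 we prove a maximal inequality which needs bounds for the polynomials only up to a stopping time. It shows that $\sum|c_n|^2\log\log n<\infty$ implies Cesàro summability a.e. on $\{w>0\}$, for every measure on the circle.

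In Section 2 we apply the inequality to the series which defines $\varphi_n^*$. Stopping this series supplies the bounds that the inequality needs. We obtain [0.1] a.e. under $\sum|\alpha_n|^2\log n<\infty$, and under $\sum|\alpha_n|^2\log^{1+\delta}(1/|\alpha_n|)<\infty$ with $\delta>0$. We also obtain it for weights whose logarithm is bounded and satisfies Plessner's condition. Under that last hypothesis Bessonov and Nicolau had proved convergence of averages.

In Section 3 we construct measures which show that these conditions are sharp. They settle Bessonov's problem and confirm the conjecture just mentioned. Section 4 treats the interval.

The maximal inequality adapts the duality argument of Kolmogorov, Seliverstov and Plessner (see Alexits (1961), Chapter III). The idea of producing a logarithm with packets of slowly increasing frequency appears in Muscalu, Tao and Thiele (2003). The first divergent example for [0.1] is Denisov's. The new points are the stopping argument and the matching upper and lower conditions.

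We do not determine the best Weyl multiplier for the ordinary convergence of *arbitrary* series $\sum c_n\varphi_n$ in the whole Szegő class. For that question we show only that no multiplier of order $o(\log n)$ suffices.

### 0.2. The Polynomials

Let $m$ be normalized Lebesgue measure on the unit circle $\mathbb T$; "a.e." refers to $m$. Let $d\mu=w\,dm+d\mu_s$ be a probability measure with infinite support. Write $\Phi_n$ for its monic orthogonal polynomials, $\varphi_n=\kappa_n\Phi_n$ for the orthonormal ones, and

$$\Phi_n^*(z)=z^n\overline{\Phi_n(1/\bar z)},\qquad \varphi_n^*=\kappa_n\Phi_n^* .$$

Thus $|\Phi_n^*|=|\Phi_n|\ne0$ on $\mathbb T$. The following facts are in Simon (2005), Chapters 1 and 2.

(i) There are numbers $\alpha_n$ with $|\alpha_n|<1$ such that

$$\Phi_{n+1}^*=\Phi_n^*-\alpha_nz\Phi_n,\qquad \kappa_n^{-2}=\prod_{k<n}(1-|\alpha_k|^2). \qquad [0.2]$$

Every such sequence comes from exactly one measure. The $\alpha_n$ are real if and only if $\mu$ is invariant under conjugation.

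(ii) The Christoffel–Darboux formula is

$$K_n(z,\zeta):=\sum_{k<n}\varphi_k(z)\overline{\varphi_k(\zeta)}=\frac{\varphi_n^*(z)\overline{\varphi_n^*(\zeta)}-\varphi_n(z)\overline{\varphi_n(\zeta)}}{1-z\bar\zeta}. \qquad [0.3]$$

Moreover $K_{n+1}(z,0)=\kappa_n\varphi_n^*(z)$. The number $K_n(z,z)$ is the maximum of $|P(z)|^2/\int|P|^2d\mu$ over nonzero polynomials of degree less than $n$.

(iii) The measures $|\varphi_n|^{-2}dm$ converge weakly to $\mu$.

(iv) We have $\sum|\alpha_n|^2<\infty$ if and only if $\log w\in L^1(m)$. In that case $\mu$ is called a *Szegő measure*. Let $D$ be the outer function with $|D|^2=w$ and $D(0)>0$. Then $\kappa_n$ increases to $\kappa=1/D(0)$, and

$$\int|\varphi_n^*D-1|^2dm\to0. \qquad [0.4]$$

For a sequence $c$ we put $s_n=\sum_{k<n}c_k\varphi_k$ and $\|c\|^2=\sum|c_k|^2$. By [0.2],

$$\Phi_n^*=1-zs_n\qquad\text{when } c_k=\alpha_k/\kappa_k. \qquad [0.5]$$

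Sums containing $\log n$ or $\log\log n$ begin at $n=3$.

## 1. SOME RESULTS ABOUT ORTHOGONAL SERIES

### 1.1. A Maximal Inequality

Let $\Lambda_1,\dots,\Lambda_M$ be nonempty finite sets of nonnegative integers with $\max\Lambda_j<\min\Lambda_{j+1}$. Write $\operatorname{av}_j$ for the arithmetic mean over $n\in\Lambda_j$, and define

$$V_j=\operatorname{av}_j s_n,\qquad A_j=(\operatorname{av}_j|\varphi_n|^2)^{1/2}.$$

**Lemma 1.1.1.** *Let $G\subset\mathbb T$ and $\nu:G\to\{1,\dots,M\}$ be measurable. Assume that $A_j(z)\le B$ whenever $z\in G$ and $j\le\nu(z)$. Then, with an absolute constant $C$,*

$$\int_G|V_{\nu(z)}(z)|\,dm\le CB\,\big(m(G)\log(M+1)\big)^{1/2}\|c\|. \qquad [1.1]$$

*In particular, if $|V_{\nu(z)}(z)|>\varepsilon$ on $G$, then*

$$m(G)\le C^2B^2\varepsilon^{-2}\log(M+1)\|c\|^2. \qquad [1.2]$$

**Proof.** Let $\lambda_j(k)$ be the proportion of elements of $\Lambda_j$ which exceed $k$. Then $V_j=\sum_k\lambda_j(k)c_k\varphi_k$. We have $\lambda_j^2\le\lambda_j$, and $\lambda_j\lambda_l=\lambda_j$ for $j<l$.

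Choose $g$ of modulus one on $G$ so that $gV_\nu=|V_\nu|$. Put $g_j=g1_{\{\nu=j\}}$ and $\gamma_{jk}=\int g_j\varphi_k\,dm$. By Schwarz's inequality, the left side of [1.1] is at most $\|c\|\,\Gamma^{1/2}$, where

$$\Gamma=\sum_k\Big|\sum_j\lambda_j(k)\gamma_{jk}\Big|^2\le\operatorname{Re}\sum_{j,k}\lambda_j(k)\,\gamma_{jk}\,\overline{\Big(\gamma_{jk}+2\sum_{l>j}\gamma_{lk}\Big)} .$$

Let $h_j$ be the complex conjugate of $g_j+2\sum_{l>j}g_l$. The last inequality reads

$$\Gamma\le\operatorname{Re}\sum_j\int g_j(z)\,\operatorname{av}_j\int K_n(z,\zeta)h_j(\zeta)\,dm(\zeta)\,dm(z). \qquad [1.3]$$

Here $|h_j|\le2$, and $h_j$ vanishes outside $\{\nu\ge j\}$. Thus $A_j\le B$ at both $z$ and $\zeta$ in the $j$th term.

Let $P_+$ be the Riesz projection. Apply [0.3] with $|z|<1$ and take radial limits. The inner integral in [1.3] is then, a.e.,

$$\varphi_n^*P_+(\overline{\varphi_n^*}h_j)-\varphi_nP_+(\overline{\varphi_n}h_j).$$

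Its mean over $\Lambda_j$ has modulus at most $A_jH_j$, where

$$H_j=\big(\operatorname{av}_j|P_+(\overline{\varphi_n^*}h_j)|^2\big)^{1/2}+\big(\operatorname{av}_j|P_+(\overline{\varphi_n}h_j)|^2\big)^{1/2}.$$

For $p\ge2$ the norm of $P_+$ on $L^p(m)$ is at most $Cp$ (M. Riesz). The same bound holds for functions with values in a Hilbert space (Marcinkiewicz and Zygmund); see Zygmund (1959) for both facts. Hence

$$\|H_j\|_p\le Cp\,\|A_jh_j\|_p\le CpB\,m(G)^{1/p}.$$

Since the $g_j$ have disjoint supports,

$$\Gamma\le B\int_G\max_jH_j\,dm\le B\,m(G)^{1-1/p}\Big(\sum_j\|H_j\|_p^p\Big)^{1/p}\le CpM^{1/p}B^2m(G).$$

Taking $p=2+\log M$ gives [1.1], and [1.2] follows. ∎

### 1.2. Cesàro Summability for an Arbitrary Measure

**Theorem 1.2.1.** *Let $\mu$ be any probability measure with infinite support on $\mathbb T$. Assume that $\sum|c_n|^2\log\log n<\infty$, and let $f$ be the sum of $\sum c_n\varphi_n$ in $L^2(\mu)$. Then*

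$$\frac1N\sum_{n<N}|s_n(z)-f(z)|^2\to0\qquad\text{for a.e. } z\in\{w>0\}.$$

**Proof.** Anything which holds $\mu$-almost everywhere holds a.e. on $\{w>0\}$. Take $\Lambda_k=[2^k,2^{k+1})\cap\mathbb Z$. By orthogonality,

$$\sum_k\int\operatorname{av}_k|s_n-s_{2^k}|^2d\mu\le\|c\|^2 .$$

Therefore $\operatorname{av}_k|s_n-s_{2^k}|^2\to0$ and $V_k-s_{2^k}\to0$, $\mu$-almost everywhere. So it suffices to prove that $V_k\to f$ a.e. on $\{w>0\}$.

Put $k_j=2^{2^j}$ and $n_j=2^{k_j}$. The hypothesis gives $\sum_j\int|f-s_{n_j}|^2d\mu<\infty$. Hence $s_{n_j}\to f$ $\mu$-almost everywhere.

By Proposition A in the Appendix, the sets $E_B=\{\sup_kA_k\le B\}$, $B=1,2,\dots$, cover almost all of $\{w>0\}$. Let $G_j$ be the set of $z\in E_B$ at which $|V_k-s_{n_j}|>\varepsilon$ for some $k\in[k_j,k_{j+1})$. Apply [1.2] to the coefficients with $n_j\le n<n_{j+1}$. Since $\log k_{j+1}=2\log k_j$, we obtain

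$$m(G_j)\le CB^2\varepsilon^{-2}\sum_{n_j\le n<n_{j+1}}|c_n|^2\log\log n .$$

These bounds are summable in $j$, and the Borel–Cantelli lemma finishes the proof. ∎

## 2. ASYMPTOTICS OF THE POLYNOMIALS

### 2.1. Conditions on the Recurrence Coefficients

**Theorem 2.1.1.** *If $\sum|\alpha_n|^2\log n<\infty$, then $\varphi_n^*\to1/D$ a.e. on $\mathbb T$.*

**Proof.** By [0.4] it is enough to prove that $\Phi_n^*$ converges a.e. We use [0.5] and the fact that $w>0$ a.e.

Put $N_j=2^{2^j}$. Since $\sum_j\sum_{k\ge N_j}|c_k|^2<\infty$, the sequence $\Phi_{N_j}^*$ converges a.e. Hence the sets $E_B=\{\sup_j|\Phi_{N_j}^*|\le B\}$ cover almost all of $\mathbb T$.

Fix $B$ and $0<\varepsilon\le1$. Let $G_j$ be the set of $z\in E_B$ such that

$$|\Phi_n^*(z)-\Phi_{N_j}^*(z)|>\varepsilon$$

for some $n\in(N_j,N_{j+1}]$, and let $n(z)$ be the first such index. For $N_j\le n<n(z)$ we have $|\Phi_n^*(z)|\le B+1$. Also $|\Phi_{n+1}^*|\le2|\Phi_n^*|$ on $\mathbb T$, by [0.2]. Consequently

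$$|\varphi_n(z)|\le2\kappa(B+1),\qquad N_j\le n\le n(z). \qquad [2.1]$$

We may therefore apply [1.2] with the singletons $\{n\}$, $N_j<n\le N_{j+1}$, and with $c$ restricted to $[N_j,N_{j+1})$. As $\log N_{j+1}=2\log N_j$, this gives

$$m(G_j)\le C\kappa^2(B+1)^2\varepsilon^{-2}\sum_{N_j\le k<N_{j+1}}|\alpha_k|^2\log k .$$

Thus almost every point belongs to only finitely many $G_j$. Since $B$ and $\varepsilon$ are arbitrary, the theorem follows. ∎

The next condition does not depend on the order of the coefficients.

**Theorem 2.1.2.** *If $\sum_{\alpha_n\ne0}|\alpha_n|^2\log^{1+\delta}(1/|\alpha_n|)<\infty$ for some $\delta>0$, and $\mu$ is a Szegő measure, then $\varphi_n^*\to1/D$ a.e.*

**Proof.** Take $N$ so large that $|\alpha_n|\le1/2$ for $n\ge N$. For $k\ge0$ put

$$I_k=\{n\ge N:\ 2^{-2^{k+1}}<|\alpha_n|\le2^{-2^k}\}.$$

Since $\alpha\in\ell^2$, we have $\log(\#I_k+2)\le C2^k$, with $C$ independent of $N$. By Schwarz's inequality and the hypothesis,

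$$t_N:=\sum_k\Big(2^k\sum_{n\in I_k}|\alpha_n|^2\Big)^{1/2}\to0\qquad(N\to\infty).$$

Let $G$ be the set where $|\Phi_N^*|\le B$ and $\sup_{n>N}|\Phi_n^*-\Phi_N^*|>\varepsilon$. Define the first index $n(z)$ as before, so that [2.1] holds with $N$ in place of $N_j$.

The sum of $c_n\varphi_n(z)$ over $n\in I_k$, $n<n(z)$, does not change if $n(z)$ is replaced by the largest element of $\{N\}\cup(I_k+1)$ not exceeding it. So [1.1] applies to this sum with $M=\#I_k+1$. Adding over $k$ gives

$$\varepsilon\,m(G)\le C\kappa(B+1)\,m(G)^{1/2}\,t_N .$$

Hence the set where $\limsup_{n,n'\to\infty}|\Phi_n^*-\Phi_{n'}^*|>2\varepsilon$ has measure at most $\limsup_Nm\{|\Phi_N^*|>B\}$. By [0.4], this tends to zero as $B\to\infty$. ∎

**Theorem 2.1.3.** *If $\sum|\alpha_n|^2\log\log n<\infty$, then $N^{-1}\sum_{n<N}|\varphi_n^*D-1|^2\to0$ a.e.*

**Proof.** Apply Theorem 1.2.1 to [0.5], use $\kappa_n\to\kappa$, and identify the limit by [0.4]. ∎

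### 2.2. Conditions on the Weight

Let $F_n$ be the Fejér kernel of degree $n-1$. For a Szegő measure define

$$\mathcal E_n=\int\log\frac{F_n*\mu}{w}\,dm .$$

The function $F_n*\mu$ is the expectation of the trigonometric Cesàro estimator in Viollaz (1989), Paragraph 2.4. So $\mathcal E_n$ is the integrated logarithmic bias of that estimator. It is a Fejér version of the entropy of Bessonov and Denisov (2021).

**Lemma 2.2.1.** *For every Szegő measure and every $n\ge1$, $\sum_{k\ge n}|\alpha_k|^2\le\mathcal E_n$.*

**Proof.** The function $h=F_n*\mu$ is strictly positive, because $\mu$ has infinite support. Put $T=F_n*(1/h)$. Then $\int T\,d\mu=1$, and Jensen's inequality gives $\int\log T\,dm\ge-\int\log h\,dm$.

By the Fejér–Riesz theorem, $T=|P|^2$ for a polynomial $P$ of degree less than $n$ with no zeros in the closed disc. Using (ii),

$$\kappa_n^2=K_{n+1}(0,0)\ge|P(0)|^2=\exp\int\log T\,dm\ge\exp\Big(-\int\log h\,dm\Big).$$

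Since $\kappa^2=\exp(-\int\log w\,dm)$, we conclude that $\sum_{k\ge n}|\alpha_k|^2\le\log(\kappa^2/\kappa_n^2)\le\mathcal E_n$. ∎

**Theorem 2.2.2.** *Formula [0.1] holds a.e. for every Szegő measure with $\sum\mathcal E_n/n<\infty$. In particular it holds a.e. if $d\mu=e^u\,dm$, where $u$ is bounded and*

$$\iint\frac{|u(z)-u(\zeta)|^2}{|z-\zeta|}\,dm(z)\,dm(\zeta)<\infty. \qquad [2.2]$$

*This includes every positive continuous weight with modulus of continuity $O(\log^{-\beta}(1/t))$, $\beta>1/2$.*

**Proof.** By Lemma 2.2.1, $\sum_k|\alpha_k|^2\log k\le\sum_n\mathcal E_n/n$, so Theorem 2.1.1 applies. For $d\mu=e^u\,dm$, the inequality $\log t\le t-1$ and the symmetry of $F_n$ give

$$\mathcal E_n\le\iint F_n(z\bar\zeta)\,\big[\cosh(u(z)-u(\zeta))-1\big]\,dm(z)\,dm(\zeta).$$

The bracket is at most $C|u(z)-u(\zeta)|^2$. Finally $F_n(z)\le\min\{n,\,4/(n|z-1|^2)\}$, whence $\sum_nF_n(z)/n\le C/|z-1|$. ∎

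Condition [2.2] is Plessner's condition. It is equivalent to $\sum|\hat u(k)|^2\log k<\infty$.

## 3. SHARPNESS OF THE CONDITIONS

### 3.1. Technical Lemmas

All recurrence coefficients in this section are real, and $z=e^{i\theta}$. We prescribe the coefficients and obtain the measure from (i). Throughout, $0<\sigma\le1/10$.

**Lemma 3.1.1.** *Let $v_0,\dots,v_{L-1}$ be complex numbers with $\sum|v_k|\le\sigma$. Put*

$$S_k=\sum_{j<k}v_j,\qquad \eta=\max_{k\le L}|S_k|,\qquad Q=\sum_{k<L}v_k\overline{S_k}.$$

*If $U_0=1$ and $U_{k+1}=U_k-v_k\overline{U_k}$, then $\log U_k=O(\sigma)$ and*

$$\log U_L=Q+O(|S_L|+\sigma\eta^2).$$

**Proof.** The first assertion follows from $|U_{k+1}/U_k-1|=|v_k|$. Write $U_k=X_k+Y_k$, where $X_0=1$, $Y_0=0$ and

$$X_{k+1}=X_k-v_k\overline{Y_k},\qquad Y_{k+1}=Y_k-v_k\overline{X_k}.$$

Let $y=\max|Y_k|$. The total variation of $(X_k)$ is at most $\sigma y$. Summation by parts gives

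$$|Y_k+S_k|=\Big|\sum_{j<k}(S_k-S_{j+1})\overline{(X_{j+1}-X_j)}\Big|\le2\eta\sigma y .$$

It follows that $y\le2\eta$ and $Y_k=-S_k+O(\sigma\eta^2)$. Hence $X_L=1+Q+O(\sigma^2\eta^2)$, and

$$U_L=1+Q-S_L+O(\sigma\eta^2).$$

Since $|Q|\le\sigma\eta$, taking logarithms proves the lemma. ∎

**Definition 3.1.1.** A *packet* of strength $\sigma$, length $L\ge2$ and frequency $\tau\in\mathbb R$, starting at $n$, is the string of coefficients

$$\alpha_{n+k}=\frac\sigma L\,\sin\frac{\pi k}L\,\cos k\tau,\qquad 0\le k<L .$$

**Lemma 3.1.2.** *For a packet starting at $n$, put $U_k=\Phi_{n+k}^*(z)/\Phi_n^*(z)$. Let $d$ be the distance from $\theta$ to $\{\tau,-\tau\}+2\pi\mathbb Z$. Then $\log U_k=O(\sigma)$ for $k\le L$, and*

$$\big|\log|U_L|\big|\le C\Big(\frac{\sigma}{(1+Ld)^2}+\frac{\sigma^2}L\Big), \qquad [3.1]$$

*with absolute constants. If moreover $0<\theta<\pi$ and $\theta/2\le\tau\le\theta-1/L$, then $d=\theta-\tau$ and*

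$$\log U_L=\frac{i\sigma^2}{8Ld}+O_\theta\Big(\frac\sigma{(Ld)^2}+\frac{\sigma^2}L\Big). \qquad [3.2]$$

**Proof.** By [0.2], Lemma 3.1.1 applies with $v_k=u\,\alpha_{n+k}z^k$, where $u=z\Phi_n(z)/\Phi_n^*(z)$ has modulus one.

Put $\chi_k=\sin(\pi k/L)$. The differences $\chi_k-\chi_{k-1}$ are monotone and of size $O(1/L)$. Two summations by parts therefore give, for $|\zeta|=1$, $\zeta\ne1$ and $k\le L$,

$$\sum_{j<k}\chi_j\zeta^j=\frac{\chi_k\zeta^k}{\zeta-1}+O\Big(\frac1{L|\zeta-1|^2}\Big). \qquad [3.3]$$

Together with $\chi_L=0$ and the trivial bound $\eta\le\sigma$, this yields

$$\eta\le\frac{C\sigma}{1+Ld},\qquad |S_L|\le\frac{C\sigma}{(1+Ld)^2}.$$

Now [3.1] follows from the identity $2\operatorname{Re}Q=|S_L|^2-\sum|v_k|^2$.

For [3.2], insert [3.3] with $\zeta=e^{i(\pm\tau-\theta)}$ into $Q$. We get

$$Q=\frac{\sigma^2}{4L^2}\sum_\pm\frac{\sum_{k<L}\chi_k^2\,(1+e^{\pm2ik\tau})}{e^{i(\pm\tau-\theta)}-1}+O\Big(\frac{\sigma^2}{(Ld)^2}\Big).$$

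Each numerator is $L/2+O(1/\sin\tau)=L/2+O_\theta(1)$. The reciprocal of the denominator is $i/d+O(1)$ for the upper sign, and $O_\theta(1)$ for the lower sign. Since $Ld\ge1$, [3.2] follows. ∎

**Definition 3.1.2.** A *sweep* is a succession of packets of one strength $\sigma$, with lengths $L_0,\dots,L_{J-1}$ and frequencies satisfying $\tau_{j+1}=\tau_j+1/L_j$. Any coefficients between the packets are zero. We say that the sweep *covers* the interval $[\tau_0,\tau_J]$.

Consecutive packets of a sweep again form a sweep.

**Lemma 3.1.3.** *Let $0<\theta<\pi$. Consider a sweep starting at $n_0$, with all $L_j\ge L$ and*

$$\theta/2\le\tau_0<\tau_J\le\theta-1/L .$$

*Let $n$ be an index between its start and its end, and let $j$ be the number of packets completed before $n$. Then*

$$\frac{\Phi_n^*(z)}{\Phi_{n_0}^*(z)}=\exp\Big(\frac{i\sigma^2}8\log\frac{\theta-\tau_0}{\theta-\tau_j}+O_\theta(\sigma)\Big). \qquad [3.4]$$

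**Proof.** Zero coefficients leave $\Phi_n^*$ unchanged, and an incomplete packet contributes $O(\sigma)$ to the exponent. Put $d_j=\theta-\tau_j$. For $j<J$ we have $L_jd_j\ge2$, so

$$\log\frac{d_j}{d_{j+1}}=\frac1{L_jd_j}+O\Big(\frac1{(L_jd_j)^2}\Big).$$

Furthermore $\sum_j1/L_j\le\pi$, and

$$\sum_{j<J}\frac1{(L_jd_j)^2}\le\frac1L\sum_{j<J}\frac{d_j-d_{j+1}}{d_j^2}\le\frac1{Ld_J}\le1 .$$

Adding the relations [3.2] gives [3.4]. ∎

### 3.2. Coefficients with a Prescribed Majorant

We use the following selection twice. Suppose that $0\le\ell_r\le1$ and $\sum\ell_r=\infty$. Then there is a set $R$ of integers, all as large as we please, such that

$$\ell_r\ge r^{-2}\ \ (r\in R),\qquad\sum_{r\in R}\ell_r=\infty,\qquad\sum_{r\in R}\ell_r/r<\infty. \qquad [3.5]$$

To obtain it, first discard the $r$ with $\ell_r<r^{-2}$. Then choose disjoint finite groups of the remaining indices, the $j$th lying beyond $2^j$, each with $1\le\sum\ell_r\le2$.

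Suppose next that $I_r$, $r\in R$, are intervals of lengths $(1+o(1))\ell_r$. Since the lengths have an infinite sum, the intervals can be translated so that

$$\text{every }\theta\in(0,\pi)\text{ lies in the right half of infinitely many }I_r. \qquad [3.6]$$

**Theorem 3.2.1.** *Let $(a_n)$ be nonnegative and nonincreasing, with $\sum a_n^2\log n=\infty$. There is a Szegő measure with real coefficients $|\alpha_n|\le a_n$ for which $\varphi_n^*(z)$ has no finite nonzero limit at any $z\in\mathbb T\setminus\{1,-1\}$. In particular $\varphi_n^*$ diverges a.e.*

**Proof.** Put $e_r=2^ra_{2^{r+1}}^2$ and $\ell_r=\min\{re_r,1\}$. Monotonicity gives $\sum re_r=\infty$, so $\sum\ell_r=\infty$. Choose $R$ as in [3.5].

For $r\in R$, place in $[2^r,2^{r+1})$ a sweep of $\lfloor2^r/L\rfloor$ packets, with

$$\sigma=r^{-1/2},\qquad L=\big\lceil(2^r/\ell_r)^{1/2}\big\rceil .$$

It covers an interval $I_r$ of length $(1+o(1))\ell_r$. Choose the initial frequencies so that [3.6] holds, and set all other coefficients equal to zero.

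In the $r$th block,

$$\alpha_n^2\le\frac{\ell_r}{r2^r}\le a_{2^{r+1}}^2\le a_n^2 .$$

The block contributes at most $\ell_r/r$ to $\sum\alpha_n^2$. So the measure is a Szegő measure.

By symmetry we may take $0<\theta<\pi$. Let $r$ be large, with $\theta$ in the right half of $I_r$. Then $I_r$ extends at least $r^{-2}/3$ to the left of $\theta$. Select the part of the sweep which covers an interval $[\tau',\tau'']$ with

$$r^{-3}\le\theta-\tau'\le2r^{-3},\qquad 1/L\le\theta-\tau''\le2/L .$$

Let $n'$ and $n''$ be the start and end of this part. Since $\log L=\frac r2\log2+O(\log r)$, Lemma 3.1.3 gives

$$\Phi_{n''}^*(z)/\Phi_{n'}^*(z)\to\exp\Big(\frac{i\log2}{16}\Big)\ne1$$

along these $r$. This excludes a finite nonzero limit. By [0.4], the limit can be zero only on a null set. ∎

Theorems 2.1.1 and 3.2.1 together give the necessary and sufficient condition stated in the abstract. For example, among Szegő measures the bound $\alpha_n=O(n^{-1/2}\log^{-\beta}n)$ guarantees [0.1] a.e. exactly when $\beta>1$. The case $\beta=1$ also shows that the exponent $1+\delta$ in Theorem 2.1.2 cannot be replaced by an exponent less than $1$.

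**Theorem 3.2.2.** *Let $a_n\ge0$, let $na_n^2$ be nonincreasing for $n\ge1$, and assume that $\sum a_n^2\log\log n=\infty$. There is a Szegő measure with real coefficients $|\alpha_n|\le a_n$ with the following property. For $z\in\mathbb T\setminus\{1,-1\}$, none of the sequences*

$$\Phi_n^*(z),\qquad\varphi_n^*(z),\qquad\kappa_n\varphi_n^*(z),\qquad\varphi_n^*(z)^2$$

*has a finite nonzero Cesàro limit. The Cesàro means of the first three diverge a.e.*

**Proof.** The numbers $e_k=2^ka_{2^{k+1}}^2$ are now nonincreasing, and $\sum e_k\log k=\infty$. Therefore the numbers

$$\ell_r=\min\{r2^re_{2^{r+1}},1\}$$

have an infinite sum. Choose $R$ as in [3.5].

For $r\in R$ put $\sigma=r^{-1/2}$ and $h=2^{-r}\ell_r$. We form a single sweep through all the blocks $[2^k,2^{k+1})$ with $2^r\le k<2^{r+1}$. The $k$th block contains $\lfloor2^k/L_k\rfloor$ packets of length

$$L_k=\big\lceil(2^k/h)^{1/2}\big\rceil .$$

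Each block advances the frequency by $(1+o(1))h$, uniformly in $k$. Hence the sweep covers an interval $I_r$ of length $(1+o(1))\ell_r$. Arrange [3.6], and set all other coefficients equal to zero.

In the $k$th block,

$$\alpha_n^2\le\frac h{r2^k}\le2^{-k}e_{2^{r+1}}\le2^{-k}e_k\le a_n^2 .$$

The whole sweep contributes at most $\ell_r/r$ to $\sum\alpha_n^2$. So we again have a Szegő measure.

Fix $0<\theta<\pi$, and take a large $r$ with $\theta$ in the right half of $I_r$. There is a block $k'$ all of whose frequencies satisfy $r^{-3}\le\theta-\tau\le2r^{-3}$. There is a later block $k''$ for which $h\le\theta-\tau\le4h$ throughout the interval it covers. Since $hL_k\to\infty$, Lemma 3.1.3 applies from the start of block $k'$ to the end of block $k''$.

Put $Z_r=\Phi_{2^{k'}}^*(z)$ and $\gamma=(\log2)/8$. As $\log(r^{-3}/h)=r\log2+O(\log r)$, we obtain, uniformly in $n$,

$$\Phi_n^*(z)=\begin{cases}Z_r\,(1+o(1)),&2^{k'}\le n<2^{k'+1},\\ Z_r\,(e^{i\gamma}+o(1)),&2^{k''}\le n<2^{k''+1}.\end{cases} \qquad [3.7]$$

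If the Cesàro means of $\Phi_n^*(z)$ tend to a finite $Z$, then so do the means over dyadic blocks. By [3.7], $Z=e^{i\gamma}Z$, and so $Z=0$. The same argument applies to the other three sequences, because $\kappa_n\to\kappa$ and $e^{2i\gamma}\ne1$.

Finally, by [0.4] the Cesàro means of the first three sequences converge in $L^2(w\,dm)$ to nonzero multiples of $1/D$. They can therefore tend to zero only on a null set. ∎

**Remark 3.2.1.** The function $\kappa_n\varphi_n^*$ is a partial sum of $\sum\overline{\varphi_k(0)}\varphi_k$, and $\sum|\varphi_k(0)|^2=\kappa^2<\infty$. So Theorem 3.2.2 gives a counterexample to Problem 2 of Bessonov (2021), for the particular series singled out there. The assertion about $(\varphi_n^*)^2$ shows that $N^{-1}\sum_{n<N}|(\varphi_n^*D)^2-1|$ fails to tend to zero at almost every point. This proves the conjecture of Bessonov and Nicolau.

**Corollary 3.2.3.** *Let $\omega(n)\ge0$.*

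*a) If $\omega(n)=o(\log n)$, there is a Szegő measure with $\sum|\alpha_n|^2\omega(n)<\infty$ for which $\varphi_n^*$ and the series $\sum\alpha_n\kappa_n^{-1}\varphi_n$ diverge a.e.*

*b) If $\omega(n)=o(\log\log n)$, there is a Szegő measure with $\sum|\alpha_n|^2\omega(n)<\infty$ for which their Cesàro means diverge a.e.*

*Thus the multipliers in Theorems 1.2.1, 2.1.1 and 2.1.3 are of the best possible order.*

**Proof.** Take $n_j\ge n_{j-1}^2$. For $n_{j-1}<n\le n_j$ define

$$a_n^2=\frac1{n_j\log n_j}\ \text{ in case a)},\qquad a_n^2=\frac1{n\log n_j\,\log\log n_j}\ \text{ in case b)}.$$

Each range contributes at least a positive constant to $\sum a_n^2\log n$ in case a), and to $\sum a_n^2\log\log n$ in case b). If $n_j$ increases fast enough, the $j$th range contributes at most $2^{-j}$ to $\sum a_n^2\omega(n)$. Apply Theorem 3.2.1 or 3.2.2, and then [0.5]. ∎

### 3.3. A Continuous Weight

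**Theorem 3.3.1.** *There is a positive continuous weight $w$, with $w(\bar z)=w(z)$ and modulus of continuity $O(\log^{-1/2}(1/t))$, whose orthonormal polynomials are uniformly bounded on $\mathbb T$ and for which $\varphi_n^*(z)$ diverges at every $z\in\mathbb T\setminus\{1,-1\}$.*

**Proof.** For $r\ge4$ put $k=4^r$, $\sigma=2^{-r}$ and $L=2^{k/2-1}$. Fill $[2^k,2^{k+1})$ with a sweep of $4L$ packets of length $L$ and frequencies $j/L$, $0\le j<4L$. It covers $[0,4]$ and contributes at most $4\sigma^2$ to $\sum\alpha_n^2$. Set all other coefficients equal to zero.

The frequencies are $1/L$ apart. Adding the bounds [3.1], and allowing for incomplete packets, we see that $\log|\Phi_n^*|$ oscillates by at most $C2^{-r}$ during this sweep, uniformly on $\mathbb T$. Therefore $|\Phi_n^*|^2$ converges uniformly to a positive continuous function $W$, and

$$\big\||\Phi_n^*|^2-W\big\|_\infty\le C(\log n)^{-1/2}.$$

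By (iii), $d\mu=w\,dm$ with $w=1/(\kappa^2W)$.

The functions $|\Phi_n^*|^2$ are uniformly bounded trigonometric polynomials of degree at most $n$. Bernstein's inequality gives

$$|W(z)-W(\zeta)|\le C(\log n)^{-1/2}+Cn|z-\zeta| .$$

Taking $n$ of order $|z-\zeta|^{-1/2}$ gives the asserted modulus of continuity.

Fix $0<\theta<\pi$. Apply Lemma 3.1.3 to the part of the $r$th sweep which begins near frequency $3\theta/4$ and ends at a distance between $1/L$ and $2/L$ to the left of $\theta$. Since $\sigma^2\log L\to(\log2)/2$, the quotient in [3.4] at the end of this part tends to $\exp(i(\log2)/16)$. As $|\Phi_n^*|$ is bounded away from zero, the sequence diverges. ∎

## 4. POLYNOMIALS ORTHOGONAL ON AN INTERVAL

Let $(p_n)$ be the orthonormal polynomials of a probability measure on $[-1,1]$. Assume that the density $\rho$ of its absolutely continuous part satisfies

$$\int_{-1}^1\frac{\log\rho(x)}{\sqrt{1-x^2}}\,dx>-\infty .$$

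The substitution $x=\cos\theta$ identifies these measures with the Szegő measures on $\mathbb T$ which have real coefficients $\alpha_n$. Under it,

$$w(e^{i\theta})=\pi\rho(\cos\theta)|\sin\theta|,\qquad p_n(\cos\theta)=\Big(\frac2{1-\alpha_{2n-1}}\Big)^{1/2}\operatorname{Re}\big(z^{-n}\varphi_{2n}^*(z)\big) \qquad [4.1]$$

(see Szegő (1939), Theorem 11.5, or Simon (2005), Section 13.1). The general form of Darboux's formula is

$$p_n(\cos\theta)=\Big(\frac2{\pi\rho(\cos\theta)\sin\theta}\Big)^{1/2}\cos\big(n\theta+\arg D(e^{i\theta})\big)+o(1). \qquad [4.2]$$

**Theorem 4.1.** *For the measures just described:*

*a) Formula [4.2] holds for a.e. $\theta\in(0,\pi)$ if $\sum\alpha_n^2\log n<\infty$.*

*b) If $(a_n)$ is nonnegative and nonincreasing and $\sum a_n^2\log n=\infty$, there is a measure with $|\alpha_n|\le a_n$ for which [4.2] fails for a.e. $\theta$.*

*c) Suppose that the measure is absolutely continuous, and that $\rho(\cos\theta)\sin\theta$ extends to a positive continuous function on $[0,\pi]$ with modulus of continuity $O(\log^{-\beta}(1/t))$. If $\beta>1/2$, then [4.2] holds a.e. If $\beta=1/2$, it can fail a.e.*

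**Proof.** By Theorems 2.1.1, 2.2.2, 3.2.1 and 3.3.1, it suffices to show that [4.2] and [0.1] are equivalent at every $z=e^{i\theta}$, $0<\theta<\pi$, where $0<|D(z)|^2=w(z)<\infty$. Since $\alpha_n\to0$, [0.1] and [4.1] give [4.2].

Conversely, assume [4.2] and put $\Delta_n=\varphi_{2n}^*(z)-1/D(z)$. By [4.1], $\operatorname{Re}(z^{-n}\Delta_n)\to0$. By [0.2], $\varphi_{n+1}^*(z)/\varphi_n^*(z)\to1$, so that $\Delta_{n+1}-\Delta_n=o(1+|\Delta_n|)$. Hence also

$$\operatorname{Re}(z^{-n-1}\Delta_n)=o(1+|\Delta_n|).$$

Because $z$ is not real, the two real parts together control $|\Delta_n|$. Thus $|\Delta_n|=o(1+|\Delta_n|)$, and $\Delta_n\to0$. The odd indices follow from the same ratio limit. ∎

## APPENDIX A

### A bound for the kernel on the diagonal

For Szegő measures the following bound is due to Máté and Nevai (1980). We prove it in the generality needed for Theorem 1.2.1. The proof uses a constrained equilibrium problem of the kind studied by Rakhmanov (1996) and by Dragnev and Saff (1997).

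**Proposition A.** *For every probability measure with infinite support on $\mathbb T$, $\sup_{n\ge1}K_n(z,z)/n<\infty$ for a.e. $z\in\{w>0\}$.*

**Proof.** By the density theorem, almost all of $\{w>0\}$ is covered by countably many compact sets $F$ of positive measure with the following property. For some $\delta\in(0,1)$, the set $E=\{w\ge\delta\}$ fills at least half of every arc of length at most $\delta$ centred at a point of $F$. Fix such an $F$ and a number $\lambda>1/m(F)$.

Among the functions $q$ with $0\le q\le\lambda1_F$ and $\int q\,dm=1$, choose one which minimizes

$$\iint\log\frac1{|z-\zeta|}\,q(z)q(\zeta)\,dm(z)\,dm(\zeta).$$

A minimizer exists, because the admissible set is weakly compact in $L^2(m)$ and the kernel is square integrable. The potential $V(z)=\int\log|z-\zeta|\,q(\zeta)\,dm(\zeta)$ is continuous on $\mathbb C$.

Let $V_0$ be the minimum of $V$ on the support of $q\,dm$, and put $g=V-V_0$. The minimum principle gives $g\ge0$ on $\mathbb C$. Moreover $g=0$ a.e. on $F\cap\{q<\lambda\}$. Otherwise we could move a little mass from points where $g$ is nearly zero to unsaturated points where it is larger, and this would decrease the energy. Thus $g=0$ on $F$, except on a set of measure at most $1/\lambda$.

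Let $P\ne0$ have degree less than $n$, and put $\Psi=|P|e^{-ng}$. This function is continuous, tends to zero at infinity, and has a subharmonic logarithm off $F$. So it attains its maximum over $\mathbb C$ at some $z_0\in F$.

Put $r=\delta/n$, and split the integral defining $V$ according to whether $|\zeta-z_0|\le2r$. Since $q\le\lambda$,

$$g(z)-g(z_0)=\operatorname{Re}h(z)+O(\lambda r),\qquad|z-z_0|\le r,$$

where $h$ is analytic in this disc and $h(z_0)=0$. The analytic function $H=Pe^{-nh-ng(z_0)}$ has modulus comparable to $\Psi$ in the disc, with constants depending only on $\lambda$. Also $|H(z_0)|=\max\Psi$.

By Cauchy's estimate, $|H|\ge|H(z_0)|/2$ in a concentric disc of radius $cr$, where $c>0$ depends only on $\lambda$. The choice of $F$ now gives

$$\int|P|^2d\mu\ge\delta\int_E\Psi^2dm\ge\frac{c'}n\max\Psi^2,$$

with $c'>0$ independent of $P$ and $n$. Wherever $g(z)=0$ we have $\Psi(z)=|P(z)|$, and so $K_n(z,z)\le n/c'$ by (ii). Letting $\lambda\to\infty$ completes the proof. ∎
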